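# Existence and Relaxation for Bi-level Sweeping Control Problems with a Truncated Normal Cone

Claude

*Autonomous unpublished manuscript*

**Abstract:** This article studies bi-level control problems in which the high level translates a smooth compact set, and the low level optimally controls a sweeping process in that set under a *truncated normal cone*. The high level cost and constraints may depend on the low level trajectory. We assume Lipschitz data, convex extended velocity sets, and strict feasibility of the low level at the boundary. By shaking the set with vanishing amplitude, the high level can weaken the reaction of the boundary, and solutions may fail to exist, even in minimum time. We characterize all limits of the low level dynamics in terms of periodic shaking patterns. This gives a relaxed problem that has a solution whenever it is feasible, and whose value is the limit of the values of the penalized flattened problems. We then prove optimal bounds on the effect of shaking. They yield a pointwise condition that is necessary and sufficient for every feasible problem with continuous costs and closed constraints to have an ordinary solution. An example shows that the Young measure of the high level controls does not determine the limit.

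**Keywords:** Optimal control theory, Sweeping process, Bi-level optimization, Existence of solutions, Relaxation.

## 1. INTRODUCTION

This article determines when a bi-level sweeping control problem is guaranteed to have a solution, and what replaces the solution otherwise. The model was introduced for structured crowd motion in Khalil and Lobo Pereira (2019). A coordinator moves an enclosure, and the crowd inside it minimizes its effort, helped by a boundary that can push only with bounded strength.

We consider the high level problem

$$
\begin{aligned}
(P_H)\quad&\text{Minimize } J_H(T,y,x)\\
\text{subject to }\ &\dot y=v\in V\ \text{ a.e.},\quad y(0)=y_0,\quad 0\le T\le \bar T,\\
&(T,y,x)\in\Omega,\\
&x \text{ is an optimal arc of } (P_L(T,y)),
\end{aligned}
$$

where the low level problem is

$$
\begin{aligned}
(P_L(T,y))\quad&\text{Minimize } J_L:=\int_0^T\ell(x,u)\,dt+\Psi(T,y,x)\\
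\text{subject to }\ &\dot x\in f(x,u)-N^{m(x,u)}_{Q_1+y}(x),\quad u\in U\ \text{ a.e.},\\
&x(0)\in X_0,\qquad x(t)\in Q_1+y(t)\quad\forall t\in[0,T].
\end{aligned}
$$

Here $x,y\in\mathbb R^n$, and $N_A^m(x):=N_A(x)\cap mB$ is the normal cone truncated at level $m$. The set $X_0\subset Q_1+y_0$ is nonempty and compact. Arcs are extended by constants after $T$, so the *outcome* $\omega=(T,y,x)$ lies in $[0,\bar T]\times C([0,\bar T];\mathbb R^{2n})$. On this space, $J_H$ and $\Psi$ are continuous, and $\Omega$ is nonempty and closed.

We denote the bi-level problem by $(P_B)$. We call $(Q_1,U,V,f,\ell,m)$ the *system*, and $(\bar T,y_0,X_0,\Psi,J_H,\Omega)$ the *specification*.

Khalil and Lobo Pereira (2020) study necessary conditions when $Q_1$ is a ball, $m\equiv M$, $\ell=|u|^2$, $\Psi=0$ and $J_H=T$. Cao et al. (2021) consider several groups. Lobo Pereira and Khalil (2021) also charge for the reaction. This amounts to an additional control $u_0\in[0,1]$, with $m=Mu_0$ and $\ell=|u|^2+u_0^2$.

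In these problems, neither $J_H$ nor $\Omega$ involves $x$. The high level requires only that the low level be solvable, and existence is known in that setting (Lobo Pereira and Khalil, 2021, Proposition 1). Once the coordinator cares about where the crowd goes, one needs limits of optimal responses to be optimal.

This property fails. A boundary that vibrates with very small amplitude is uniformly close to a quiet one, but it intermittently advances faster than the truncated reaction can carry the crowd. Leaning on it becomes expensive, and the crowd may choose a different route.

Under assumptions H1–H4 below, we prove the following.

1. The limits of the low level dynamics are exactly the sweeping processes whose boundary velocity sets are selected from a compact family, generated by periodic shaking patterns (Theorem 2.3).
2. The resulting relaxed bi-level problem has a solution whenever it is feasible. Its value is the limit reached by penalizing the flattened problem (Theorem 2.4).
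3. The boundary velocity sets obey explicit bounds, which are attained (Theorem 2.5).
4. A pointwise condition on the system is necessary and sufficient for $(P_B)$ to have a solution for every feasible specification (Theorem 2.6).

Existence theorems for other bi-level control problems can be found in Mehlitz and Wachsmuth (2020). Single-level sweeping problems with the full normal cone were relaxed by Young measures in Edmond and Thibault (2005). Young measures are insufficient here, because the order in which the boundary takes its velocities affects the limit. The situation is closer to control in the coefficients of an elliptic equation, where Murat (1977) proved nonexistence and where periodic microstructures describe all limits locally, cf. Raitums (2001).

Effective boundary conditions produced by a given periodic perturbation are known for Hamilton–Jacobi equations, cf. Galise et al. (2015); Achdou et al. (2016). Cardaliaguet and Souganidis (2023) use such a condition directly as a control at a fixed junction. The straightening of excursions in Proposition 2 is related to their Lemma 3.2. Here the boundary itself moves, no periodicity is imposed on the sequences, and the low level need not be controllable.

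Section 2 contains the assumptions and the main theorems, which are proved in sections 3 and 4. Section 5 gives two examples, including a minimum time problem without solution. Section 4 depends on section 3, whereas the first example can be read on its own. Section 6 concludes.

**Notation.** $B$ is the closed unit ball, $a_+=\max\{a,0\}$, and $|I|$ is the length of an interval. We write $\sigma_A$ for the support function of $A$, $d_H$ for the Hausdorff distance, and $\rightharpoonup$ for weak* convergence in $L^\infty$. A vector $p\in\mathbb R^n$ is identified with $(p,0,0)\in\mathbb R^{n+2}$. The last two coordinates of $w\in\mathbb R^{n+2}$ are $\zeta(w)$ and $\mu(w)$. The letter $K$ denotes constants depending only on the data.

## 2. MAIN THEOREMS

The following assumptions are in force throughout.

- **H1** $Q_1$ is the closure of a nonempty bounded open set with $C^2$ boundary. The sets $U$ and $V$ are nonempty and compact, and $V$ is convex.
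- **H2** $f$, $\ell$ and $m\ge0$ are bounded and continuous on $\mathbb R^n\times U$, and Lipschitz in $x$ uniformly in $u$.
- **H3** For every $x$, the following set is convex:
$$F(x):=\{(f(x,u),\zeta,\mu):\ u\in U,\ \ell(x,u)\le\zeta\le\sup\ell,\ 0\le\mu\le m(x,u)\}.$$
- **H4** There is $\delta>0$ such that, for every $x$, every unit vector $\nu$ and every $v\in V$, some $u\in U$ satisfies $\langle\nu,f(x,u)-v\rangle\le m(x,u)-\delta$.

The map $F$ is bounded and Lipschitz, with compact values. Assumption H4 lets the crowd stay in the enclosure, with the help of the reaction, whatever the coordinator does. It is stronger than the lower bound on $M$ in Khalil and Lobo Pereira (2020), which concerns only the most favorable $v$. Their controllability assumption is not needed.

Fix a $C^2$ function $h$ that equals the signed distance to $\partial Q_1$ near $\partial Q_1$. Take it negative in the interior of $Q_1$, positive outside $Q_1$, and constant outside a ball.

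An *ordinary control* is a measurable $v:[0,\bar T]\to V$, with arc $y(t)=y_0+\int_0^tv$. Consider Lipschitz arcs $X=(x,z,z_0)$ in $\mathbb R^{n+2}$, starting in $X_0\times\{(0,0)\}$, for which there are measurable $w$ and $\xi$ with

$$
\begin{gathered}
\dot X=w-\xi\nu,\qquad w\in F(x),\qquad \xi\ge0,\qquad \xi d=0\quad\text{a.e.},\\
\text{where }\ \nu:=\nabla h(x-y),\qquad d:=-h(x-y)\ge0 .
\end{gathered}\tag{1}
$$

We call $d$ the *depth* and $\xi$ the *reaction*. Let $S(v)$ be the set of such arcs that also satisfy $\xi\le\mu(w)$ a.e. By Filippov's selection lemma, these are the low level trajectories. The component $z$ bounds the accumulated running cost from above, and $z_0$ enters no cost.

From (1),

$$\dot d=\xi-\langle\nu,w-v\rangle .\tag{2}$$

Since $\dot d=0$ a.e. on $\{d=0\}$, the condition $\xi\le\mu(w)$ says that, a.e. on this set, $w$ belongs to

$$G(\theta,v):=\{w\in F(x):\ \langle\nu,w-v\rangle\le\mu(w)\},\qquad\theta=(x,\nu).$$

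Shaking will replace $G$ by a smaller set. To define it, we freeze $\theta=(x,\nu)$, with $|\nu|=1$, and regard the boundary as flat.

**Definition 2.1.** (Patterns). Let $I=[\alpha,\beta]$, and let $v:I\to V$ be measurable. A measurable $w:I\to F(x)$ is *admissible* if

$$\frac{d}{dt}\max_{\alpha\le s\le t}\int_\alpha^s\langle\nu,w-v\rangle\le\mu(w(t))\quad\text{a.e. in } I .$$

Let $R_I(v;\theta)$ be the set of integrals $\int_Iw$ of admissible functions. A *pattern* is a measurable $1$-periodic function $\pi:\mathbb R\to V$. Its mean is $\bar\pi$, and its *boundary velocity set* is

$$W^\pi(\theta):=\overline{\mathrm{co}}\bigcup_{N\in\mathbb N}\tfrac1N R_{[0,N]}(\pi;\theta).$$

We compare such set-valued maps by

$$\|W-W'\|:=\sup_{\theta}\frac{d_H(W(\theta),W'(\theta))}{1+|x|}.$$

**Definition 2.2.** (Relaxed Controls). Let $\mathcal K$ be the closure of the set of all pairs $(\bar\pi,W^\pi)$. A *relaxed control* is a measurable map $\kappa:t\mapsto(v(t),W_t)\in\mathcal K$. Its trajectory set $S(\kappa)$ consists of the solutions of (1) such that $w(t)\in W_t(x(t),\nu(t))$ a.e. on $\{d=0\}$.

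The constant pattern $v$ has boundary velocity set $G(\cdot,v)$. Indeed, constants in $G(\theta,v)$ are admissible, and every admissible $w$ satisfies $\int\langle\nu,w-v\rangle\le\int\mu(w)$. Thus ordinary controls are relaxed controls, with the same trajectories.

**Theorem 2.3.** *Let H1–H4 hold. Then $\mathcal K$ is compact, and every $S(\kappa)$ is nonempty and compact in the uniform norm. Moreover:*

1. *Every sequence of ordinary controls has a subsequence $v_k$ such that, for some relaxed control $\kappa=(v,W)$,*
$$v_k\rightharpoonup v,\qquad d_H(S(v_k),S(\kappa))\to0.\tag{3}$$
2. *Every relaxed control $\kappa$ satisfies (3) for some sequence of ordinary controls.*

Nonemptiness, applied from time $T$, shows that trajectories on $[0,T]$ can be continued to $[0,\bar T]$. We may therefore write the low level cost and value function as

$$J_L=z(T)+\Psi(\omega),\qquad\varphi(T,\kappa):=\min_{X\in S(\kappa)}J_L .$$

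The *relaxed problem* $(P_R)$ is to minimize $J_H(\omega)$ over $T$, $\kappa$ and $X\in S(\kappa)$, subject to $\omega\in\Omega$ and $J_L=\varphi(T,\kappa)$. Restricting it to ordinary controls gives $(P_B)$.

**Theorem 2.4.** *Let H1–H4 hold.*

1. *The outcomes of optimal responses to relaxed controls are exactly the limits of ordinary outcomes whose gaps $J_L-\varphi$ tend to zero.*
2. *If $(P_R)$ is feasible, it has a solution. With the value $+\infty$ when it is infeasible,*
$$\min(P_R)=\lim_{\rho\to\infty}\ \inf_{T,\ v,\ X\in S(v)}\Big\{J_H(\omega)+\rho\big(J_L-\varphi(T,v)+\operatorname{dist}(\omega,\Omega)\big)\Big\}.$$
3. *If $\Omega$ restricts only $T$, and the optimal low level arc is unique at some solution of $(P_R)$, then $\min(P_R)=\inf(P_B)$.*

The use of approximately optimal responses follows Loridan and Morgan (1989). Without the hypotheses of part 3, we claim only $\min(P_R)\le\inf(P_B)$.

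We next measure the effect of shaking. Fix $\theta=(x,\nu)$ and $q\in\mathbb R^{n+2}$. Let $[a_1,a_2]$ be the range of $\langle\nu,v\rangle$ over $V$. With $\max\emptyset=-\infty$, put

$$
\begin{aligned}
\Phi_0(s)&:=\max\{\langle q,w\rangle:\ w\in F(x),\ \langle\nu,w\rangle\le s\},\\
\Phi_1(s)&:=\max\{\langle q,w\rangle:\ w\in F(x),\ \langle\nu,w\rangle\le s+\mu(w)\}.
\end{aligned}
$$

These are the Hamiltonians, without and with the reaction, at a boundary of normal speed $s$. They are concave, nondecreasing and upper semicontinuous, and $\Phi_0\le\Phi_1$. By H4, $\Phi_1$ is finite near $[a_1,a_2]$.

Let $\hat\Phi$ be the infimum of the affine functions $l$ such that $l\ge\Phi_0$ on $\mathbb R$ and $l(a_i)\ge\Phi_1(a_i)$ for $i=1,2$.

**Theorem 2.5.** *Let H1–H4 hold. Every $(v,W)\in\mathcal K$ satisfies*

$$\hat\Phi(\langle\nu,v\rangle)\le\sigma_{W(\theta)}(q)\le\Phi_1(\langle\nu,v\rangle).\tag{4}$$

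*Constant patterns attain the upper bound. Every pattern $\pi$ for which $\langle\nu,\pi\rangle$ takes only the values $a_1,a_2$ attains the lower bound.*

**Theorem 2.6.** *For a system satisfying H1–H4, the following are equivalent.*

- **(E)** *For every specification, $(P_B)$ has a solution whenever it is feasible.*
- **(A)** *For every $\theta=(x,\nu)$ and every $q=(p,-1,0)$ with $p\perp\nu$, the function $\Phi_1$ is affine on each subinterval of $[a_1,a_2]$ on which $\Phi_1>\Phi_0$.*

*If (A) fails, nonexistence occurs with a fixed final time, no other constraint in $\Omega$, and Lipschitz functionals $\Psi$ and $J_H$.*

Condition (A) holds for a pure state constraint, $m\equiv0$. It also holds when the truncation is inactive for all controls. For the quadratic effort models, it takes the following form.

**Corollary 2.7.** *Let H1–H4 hold, with $f=f_0(x)+u$ and $u\in rB$. Let $M>0$, and suppose that $V$ has at least two points.*

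1. *For $\ell=|u|^2$ and $m\equiv M$, (E) holds if and only if $|f_0(x)-v|\le M$ for all $x\in\mathbb R^n$ and $v\in V$.*
2. *For $\ell=|u|^2+u_0^2$ and $m=Mu_0$, with $u_0\in[0,1]$, (E) fails.*

The inequality in part 1 makes $u\equiv0$ feasible against every high level control. This is the situation that the truncation was introduced to exclude.

## 3. PROOF OF THEOREMS 2.3 AND 2.4

The proof has five steps. The first expresses the truncation through a scalar reflection problem. The second shows that the sets $R_I$ are superadditive in $I$, and almost additive when the boundary moves almost uniformly. The third uses these properties to attach a relaxed control to a sequence of ordinary ones, and conversely. The fourth proves convergence of the trajectories, and the fifth passes to the limit in the bi-level problem.

### 3.1 Reflection on a Half-Line

Let $I=[\alpha,\beta]$, $g\in L^\infty(I)$ and $d_0\ge0$. The reflection problem of Skorokhod (1961),

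$$\dot d=\xi-g,\qquad d(\alpha)=d_0,\qquad d\ge0,\quad\xi\ge0,\quad\xi d=0,$$

has a unique solution, given by

$$\int_\alpha^t\xi=\max_{\alpha\le s\le t}\Big(\int_\alpha^sg-d_0\Big)_+ .\tag{5}$$

It satisfies $\xi=g\mathbf 1_{\{d=0\}}$ a.e. The next properties are classical for this problem and for the scalar play operator, cf. Brokate and Sprekels (1996).

**Proposition 1.** *Let $(d,\xi)$ and $(d',\xi')$ correspond to $(g,d_0)$ and $(g',d_0')$.*

*(a) If $g'\le g$ and $d_0'\ge d_0$, then $\xi'\le\xi$ a.e.*

*(b) $\int_I|\xi-\xi'|\le|d_0-d_0'|+\int_I|g-g'|$.*

*Proof.* Where $d>d'$, we have $\xi=0$ and $\dot d-\dot d'=-\xi'-(g-g')$. In (a), this gives $d\le d'$ everywhere. Hence $\xi'=g'\le g=\xi$ a.e. on $\{d'=0\}$, while $\xi'=0$ elsewhere.

The same identity and its symmetric counterpart give $\frac d{dt}|d-d'|+|\xi-\xi'|\le|g-g'|$ a.e. on $\{d\ne d'\}$. This also holds a.e. on $\{d=d'\}$, where $\xi-\xi'=g-g'$. Integration gives (b). ∎

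Let $\nu,w,v$ be measurable functions with values in fixed bounded sets, and with $\mu(w)\ge0$. Let $\xi$ be the reaction for $g=\langle\nu,w-v\rangle$. Define the *excess*

$$E_I[\nu,w,v;d_0]:=\int_I(\xi-\mu(w))_+ ,$$

omitting $d_0$ when it is zero. Admissibility in Definition 2.1 means $E_I[\nu,w,v]=0$. Proposition 1 and (5) give

$$\big|E_I[\nu,w,v;d_0]-E_I[\nu',w',v;d_0']\big|\le|d_0-d_0'|+K\int_I\big(|\nu-\nu'|+|w-w'|\big),\tag{6}$$

$$\int_J(\xi-\mu(w))_+\le E_J[\nu,w,v]\quad\text{for every interval } J\subset I,\tag{7}$$

$$E_I[\nu,w,v]\le\max_{t\in I}\int_\alpha^t\langle\nu,w-v\rangle.\tag{8}$$

In particular, (7) shows that the excess is subadditive over consecutive intervals.

### 3.2 The Frozen Problem

For $w\in F(x)$, let $w^\sharp$ be its projection on $G(\theta,v)$. Moving from $w$ toward the point supplied by H4 gives

$$|w^\sharp-w|\le K\big(\langle\nu,w-v\rangle-\mu(w)\big)_+ .\tag{9}$$

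It follows that $G$ is Lipschitz, and that $w^\sharp$ is continuous in $(w,\theta,v)$. Moreover,

$$w^\sharp\ne w\quad\Longrightarrow\quad\langle\nu,w^\sharp-v\rangle=\mu(w^\sharp)\ge0,\tag{10}$$

since otherwise $w^\sharp$ could be moved toward $w$ within $G(\theta,v)$.

**Proposition 2.** *Let $v:I\to V$ be measurable.*

*(a) For every $\theta=(x,\nu)$ and every $w$ as above,*
$$\int_Iw\in R_I(v;\theta)+K\Big(E_I[\nu,w,v]+\int_I\operatorname{dist}(w,F(x))\Big)B.$$
*In particular, $R_I(v;\cdot)$ has nonempty values and is $K|I|$-Lipschitz.*

*(b) Divide $I$ into consecutive intervals $I_1,\dots,I_N$. Then $\sum_iR_{I_i}(v;\theta)\subset R_I(v;\theta)$.*

*(c) Suppose, in addition, that for some $\bar v\in\mathbb R^n$, $\varepsilon\ge0$ and integrable $\gamma\ge0$,*
$$\Big|\int_J(v-\bar v)\Big|\le\lambda(J):=\varepsilon+\int_J\gamma\quad\text{for every interval }J\subset I.$$
*Then*
$$R_I(v;\theta)\subset\sum_iR_{I_i}(v;\theta)+K\Big(N\varepsilon+\int_I\gamma\Big)B.$$

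*Proof.* (a) By (6), we may first project $w$ on $F(x)$. On $\{\xi>\mu(w)\}$ we have $d=0$ and $\xi=\langle\nu,w-v\rangle$. On that set, replace $w$ by $w^\sharp$ and $\xi$ by $\mu(w^\sharp)$. By (10), the same depth solves the new reflection problem, so the new function is admissible. By (9), the change in $L^1$ is at most $K$ times the excess. The Lipschitz property then follows from (6).

(b) By (7), a concatenation of admissible functions is admissible.

(c) Let $w$ be admissible on $I$, with depth $d$. Consider the components $J$ of $\{d>0\}$ that contain an interior division point. On each of them, replace $w$ by its mean $w_J\in F(x)$. Call the result $w^*$. It has the same integral as $w$.

The depth vanishes at the left endpoint of $J$, and $\xi=0$ on $J$. Hence $\int_J\langle\nu,w-v\rangle\le0$, and so $|J|\langle\nu,w_J-\bar v\rangle\le\lambda(J)$. On a piece $P=J\cap I_i$, inequality (8) gives

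$$E_P[\nu,w^*,v]\le\frac{|P|}{|J|}\lambda(J)+\lambda(P).$$

Each $I_i$ consists of at most two such pieces and at most one further interval. On that interval, $w^*=w$, and $d$ vanishes at its left endpoint, so its excess is zero. By (7),

$$\sum_iE_{I_i}[\nu,w^*,v]\le\sum_J\lambda(J)+\sum_P\lambda(P)\le3N\varepsilon+2\int_I\gamma .$$

Now apply (a) on each $I_i$. ∎

Put

$$A_I(v):=|I|^{-1}\,\overline{\mathrm{co}}\,R_I(v;\cdot).$$

This map is unchanged by an increasing affine change of time. By (a), it belongs to the set $\mathcal W$ of maps with nonempty compact convex values $W(\theta)\subset F(x)$ and a fixed Lipschitz constant.

Identify $W$ with the function $\sigma_{W(\theta)}(q)/(1+|x|)$, $|q|\le1$. By the Arzelà–Ascoli theorem and the boundedness of $F$, the set $\mathcal W$ is then a compact convex subset of a Banach space.

By (b) and Fekete's lemma, applied to support functions,

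$$A_{[0,N]}(\pi)\to W^\pi\quad\text{in }\mathcal W .\tag{11}$$

Thus $\mathcal K\subset V\times\mathcal W$ is compact.

Finally, suppose that $v:I\to V$ has mean $\bar v$, and that $|\int_J(v-\bar v)|\le\varepsilon|I|$ for all intervals $J\subset I$. Rescale $v$ to $[0,1]$ and extend it to a pattern $\pi$. The primitive of $\pi-\bar v$ is periodic, with oscillation at most $\varepsilon$. Applying (b) and (c) to the unit intervals in $[0,N]$, and using (11), we obtain

$$\|W^\pi-A_I(v)\|\le K\varepsilon .\tag{12}$$

### 3.3 Limits of High Level Controls

Let $I_j(t)$ be the closed dyadic subinterval of $[0,\bar T]$ of generation $j$ that contains $t$. It is unique for a.e. $t$. We say that a sequence $v_k$ *generates* $\kappa=(v,W)$ if

- $v_k\rightharpoonup v$;
- $A_I(v_k)$ has a limit $A_I$ for every dyadic interval $I$;
- $A_{I_j(t)}\to W_t$ as $j\to\infty$, for a.e. $t$.

**Proposition 3.** *Every sequence of ordinary controls has a subsequence generating a relaxed control. Every relaxed control is generated by some sequence of ordinary controls.*

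*Proof.* A diagonal extraction gives the first two properties. Fix $(\theta,q)$. By Proposition 2(b), the functions $t\mapsto\sigma_{A_{I_j(t)}(\theta)}(q)$ form a bounded supermartingale for the dyadic filtration. They therefore converge a.e. Using a countable dense set of $(\theta,q)$ and the compactness of $\mathcal W$, we obtain a measurable limit $W_t=\lim_jA_{I_j(t)}$ for a.e. $t$.

Take such a $t$ at which $\dot y(t)=v(t)$. For $I=I_j(t)$,

$$\sup_{J\subset I}\Big|\int_J(v-v(t))\Big|=o(|I|).$$

Choose $k=k(j)$ so large that $\|y_k-y\|_\infty\le|I|/j$ and $\|A_I(v_k)-A_I\|\le1/j$. By (12), the patterns $\pi_j$ obtained from $v_k|_I$ satisfy $(\bar\pi_j,W^{\pi_j})\to(v(t),W_t)$. Hence $(v(t),W_t)\in\mathcal K$.

Conversely, let $\kappa=(v,W)$ be a relaxed control. Approximate it in $L^1$ by maps $(v^k,W^k)$ that are constant on each dyadic interval $P$ of generation $k$, with values of the form $(\bar\pi,W^\pi)$. Define $v_k$ by filling each $P$ with rescaled periods of its pattern. By (11), sufficiently many periods give

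$$\|A_P(v_k)-W^k|_P\|\le1/k,\qquad\Big|\int_J(v_k-v^k)\Big|\le4^{-k}\quad\text{for all intervals }J .$$

Then $v_k\rightharpoonup v$. Pass to a subsequence for which all the limits $A_I$ exist.

Fix a dyadic interval $I$, and let $v_I$ be the mean of $v$ on it. Apply Proposition 2(b),(c) to the intervals $P\subset I$, with

$$\bar v=v_I,\qquad\varepsilon=4^{-k},\qquad\gamma=|v^k-v_I|,\qquad N\le2^k.$$

Letting $k\to\infty$ gives

$$\Big\|A_I-\frac1{|I|}\int_IW_t\,dt\Big\|\le\frac K{|I|}\int_I|v-v_I| .$$

By Lebesgue's differentiation theorem, $A_{I_j(t)}\to W_t$ a.e. ∎

### 3.4 Convergence of the Low Level Trajectories

We first construct trajectories that track a prescribed velocity and respect the truncation exactly. We use a boundary layer, in the spirit of de Pinho et al. (2019) and Khalil and Lobo Pereira (2020).

**Proposition 4.** *Let $v$ be an ordinary control, $x_0\in X_0$, and $w^0\in L^\infty([0,\bar T];\mathbb R^{n+2})$. There is $X\in S(v)$ with $x(0)=x_0$ such that*

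$$\int_0^t|w-\tilde w|\le K\,E_{[0,t]}[\nu,\tilde w,v;d(0)]\quad\text{for all } t.$$

*Here $w,\nu,d$ are as in (1), and $\tilde w(t)$ is the projection of $w^0(t)$ on $F(x(t))$.*

*Proof.* Regard $\tilde w$, $\nu=\nabla h(x-y(t))$ and $g=\langle\nu,\tilde w-v\rangle$ as functions of $(t,x)$. Near the boundary, where $|\nu|=1$, put

$$D:=\tilde w-\tilde w^\sharp+\langle\nu,\tilde w^\sharp-v\rangle_+\,\nu .$$

These functions are bounded, measurable in $t$ and continuous in $x$. By (10), $\langle\nu,D\rangle=g_+$.

Let $\chi_0:\mathbb R\to[0,1]$ be continuous, equal to $1$ on $[0,1]$, and zero outside $[-1,2]$. For small $\varepsilon>0$, Carathéodory's theorem gives a solution of

$$\dot X=\tilde w-\chi_0\big(h(x-y)/\varepsilon\big)D,\qquad X(0)=(x_0,0,0).$$

Along it, $\frac d{dt}h(x-y)=g-g_+\le0$ whenever $0\le h(x-y)\le\varepsilon$. Hence $h(x-y)\le0$.

Along a sequence $\varepsilon\to0$, the solutions converge uniformly, and the cutoff factors converge weak* to some $\chi$ with values in $[0,1]$. The limit satisfies $\dot X=\tilde w-\chi D$ and $\chi d=0$. It belongs to $S(v)$, with

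$$w=(1-\chi)\tilde w+\chi\tilde w^\sharp,\qquad\xi=\chi\langle\nu,\tilde w^\sharp-v\rangle_+\le\mu(w).$$

Moreover, $\dot d=\chi g_+-g$. Thus $\chi g_+$ is the reaction for the input $g$, and $\chi=1$ a.e. on $\{d=0,\ g>0\}$. By (9),

$$|w-\tilde w|\le K\chi\,(g-\mu(\tilde w))_+=K(\chi g_+-\mu(\tilde w))_+ .$$

Integration completes the proof. ∎

**Proposition 5.** *If $v_k$ generates $\kappa$, then $S(\kappa)$ is nonempty and compact, and $d_H(S(v_k),S(\kappa))\to0$.*

*Proof.* All trajectories are uniformly bounded and uniformly Lipschitz, and $S(v_k)\ne\emptyset$ by Proposition 4. It therefore suffices to show that cluster points of sequences $X_k\in S(v_k)$ belong to $S(\kappa)$, and that every element of $S(\kappa)$ is the limit of such a sequence.

*(i) Cluster points.* Along a subsequence, let $X_k\to X$, $w_k\rightharpoonup w$ and $\xi_k\rightharpoonup\xi$. Since $F$ is continuous with convex values, (1) passes to the limit.

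Take a Lebesgue point $t$ of $w$ at which $d(t)=\dot d(t)=0$ and $A_{I_j(t)}\to W_t$. Almost every point of $\{d=0\}$ has these properties. Put $\theta=(x(t),\nu(t))$ and $I=I_j(t)=[\alpha,\beta]$.

By (2), $E_I[\nu_k,w_k,v_k;d_k(\alpha)]=0$. Apply (6) and Proposition 2(a), and let $k\to\infty$. This gives

$$\operatorname{dist}\Big(\frac1{|I|}\int_Iw,\ A_I(\theta)\Big)\le K\Big(\frac{d(\alpha)}{|I|}+|I|\Big).$$

Since $d(\alpha)=o(|I|)$, we obtain $w(t)\in W_t(\theta)$. Thus $X\in S(\kappa)$.

*(ii) Velocities with small excess.* Now fix $X\in S(\kappa)$, with associated $w,\xi,\nu,d$. We construct bounded functions $w_k$ such that

$$w_k\rightharpoonup w,\qquad\operatorname{ess\,sup}_t\operatorname{dist}(w_k(t),F(x(t)))\to0,\qquad E_{[0,\bar T]}[\nu,w_k,v_k;d(0)]\to0.\tag{13}$$

Let $\mathcal D_j$ be the family of dyadic intervals of generation $j$ that meet the compact set $Z=\{d=0\}$. In each $I\in\mathcal D_j$, choose $t_I\in Z$, and put $\theta_I=(x(t_I),\nu(t_I))$. The measure of $\bigcup\mathcal D_j\setminus Z$ tends to zero. By dominated convergence,

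$$\eta_j:=\sum_{I\in\mathcal D_j}\int_I\operatorname{dist}(w(t),A_I(\theta_I))\,dt\to0 .$$

For fixed $j$ and all large $k$, there are therefore points $c_I\in\overline{\mathrm{co}}\,R_I(v_k;\theta_I)$ with

$$\sum_{I\in\mathcal D_j}\Big|c_I-\int_Iw\Big|\le\eta_j+2^{-j}.$$

We remove the convex hulls by the selection argument of Blackwell (1956). Proceed through $\mathcal D_j$ from left to right, and let $s$ be the sum of the differences $r_{I'}-c_{I'}$ already chosen. Choose $r_I\in R_I(v_k;\theta_I)$ with $\langle s,r_I-c_I\rangle\le|I|^2$. Each choice increases $|s|^2$ by at most $K|I|^2$. Hence all partial sums satisfy $|s|\le K2^{-j/2}$.

On each $I\in\mathcal D_j$, let $w_k$ be an admissible function with integral $r_I$. Elsewhere, put $w_k=w$. Then

$$\sup_t\Big|\int_0^t(w_k-w)\Big|\le\eta_j+K2^{-j/2},\qquad\operatorname{dist}(w_k,F(x))\le K2^{-j}.$$

Let $j=j(k)\to\infty$ slowly enough for the construction to apply. The first two claims in (13) follow.

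Let $d_k$ be the depth for the input $\langle\nu,w_k-v_k\rangle$, starting from $d(0)$. By (2) and (5), $d_k\to d$ uniformly. By (6) and (7), each $I\in\mathcal D_j$ contributes at most $K|I|^2$ to the excess. Outside these intervals, the reaction is bounded and vanishes off the set $\{0<d\le\|d_k-d\|_\infty\}$, whose measure tends to zero. This proves (13).

*(iii) Exact trajectories.* Apply Proposition 4 with $v_k$, $x(0)$ and $w^0=w_k$. Denote the resulting trajectory by $\hat X_k$, and its associated functions by $\hat w_k,\hat\xi_k$. By (6) and (13), uniformly in $t$,

$$\int_0^t|\hat w_k-w_k|\le K\int_0^t|\hat x_k-x|+o(1).$$

Let $(\hat X,\hat w,\hat\xi)$ be any cluster point as in (i). Weak lower semicontinuity gives $\int_0^t|\hat w-w|\le K\int_0^t|\hat x-x|$. By (2) and Proposition 1(b), the same kind of bound holds for $\int_0^t|\hat\xi-\xi|$. Hence, by (1),

$$|\hat X(t)-X(t)|\le K\int_0^t|\hat X-X| .$$

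Gronwall's lemma gives $\hat X=X$. Thus $\hat X_k\to X$. ∎

Propositions 3 and 5 prove Theorem 2.3.

### 3.5 Limit Taking in the Bi-level Problem

Suppose that (3) holds and that $T_k\to T$. Since $J_L$ is continuous, $\varphi(T_k,v_k)\to\varphi(T,\kappa)$. In particular, cluster points of optimal responses to $(T_k,v_k)$ are optimal responses to $(T,\kappa)$.

Let $\Gamma$ be the set of pairs $(\omega,J_L-\varphi)$ given by ordinary controls and their trajectories. Let $\Gamma_R$ be the corresponding set for relaxed controls. The two parts of Theorem 2.3 give, respectively, $\overline\Gamma\subset\Gamma_R$ and $\Gamma_R\subset\overline\Gamma$. This proves part 1 of Theorem 2.4.

By the Arzelà–Ascoli theorem, $\Gamma_R=\overline\Gamma$ is compact. For each $\rho$, the penalized infimum over $\Gamma$ therefore equals the minimum over $\Gamma_R$. The penalty is continuous and nonnegative, and it vanishes exactly at the feasible points of $(P_R)$. Compactness now gives part 2.

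For part 3, approximate the optimal relaxed control as in (3), keep the same $T$, and take exact optimal responses to the $v_k$. These are feasible for $(P_B)$. By uniqueness, their outcomes converge to the optimal relaxed outcome. ∎

## 4. PROOF OF THEOREMS 2.5 AND 2.6

### 4.1 A Scalar Variational Formula

Fix $\theta$ and $q$. For $v:I=[\alpha,\beta]\to V$, write $a(t)=\langle\nu,v(t)\rangle$. For a Lipschitz function $d\ge0$ on $I$, put

$$\mathcal E(d):=\int_{\{d>0\}}\Phi_0(a-\dot d)+\int_{\{d=0\}}\Phi_1(a).$$

**Proposition 6.** *We have $\sigma_{R_I(v;\theta)}(q)=\sup\{\mathcal E(d):d(\alpha)=0\}$. Moreover, every Lipschitz $d\ge0$ satisfies*

$$\mathcal E(d)\le\sigma_{R_I(v;\theta)}(q)+K|q|\,d(\alpha).$$

*Proof.* An admissible $w$ with depth $d$ satisfies $\langle\nu,w\rangle=a-\dot d+\xi$, where $\xi\le\mu(w)\mathbf 1_{\{d=0\}}$. Hence $\int_I\langle q,w\rangle\le\mathcal E(d)$.

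Conversely, suppose that $\mathcal E(d)>-\infty$, and choose measurable maximizers $w(t)$ for its integrand. Then

$$\langle\nu,w-v\rangle\le-\dot d+\mu(w)\mathbf 1_{\{d=0\}} .$$

Starting from $d(\alpha)$, the input on the right has reaction $\mu(w)\mathbf 1_{\{d=0\}}$. By Proposition 1(a), $E_I[\nu,w,v;d(\alpha)]=0$. Now apply (6) and Proposition 2(a). ∎

### 4.2 Proof of the Bounds

Let $\pi$ be a pattern, $a=\langle\nu,\pi\rangle$, and $\bar a=\langle\nu,\bar\pi\rangle$.

Suppose that $l$ is affine, $l\ge\Phi_0$, and $l(a(t))\ge\Phi_1(a(t))$ a.e. The slope of $l$ is nonnegative, since $\Phi_0$ is eventually constant. If $d(0)=0$, then

$$\mathcal E(d)\le\int_0^Nl(a-\dot d)\le N\,l(\bar a).$$

Thus $\sigma_{W^\pi(\theta)}(q)\le l(\bar a)$. A supporting line of $\Phi_1$ at $\bar a$ gives the upper bound in (4), which is attained when $W=G(\cdot,v)$. If $a$ takes only the values $a_1,a_2$, the same argument gives $\sigma_{W^\pi(\theta)}(q)\le\hat\Phi(\bar a)$.

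It remains to prove the lower bound. If $\bar a\in\{a_1,a_2\}$, then $a$ is constant, and $d\equiv0$ suffices.

Otherwise, $\hat\Phi(\bar a)$ is the supremum of $l(\bar a)$ over chords $l$ spanning $\bar a$, whose endpoints lie on the graph of $\Phi_0$ or among the points $P_i=(a_i,\Phi_1(a_i))$. For each chord, we find a periodic $d\ge0$ for which the mean of the integrand of $\mathcal E$ is at least $l(\bar a)$. Proposition 6 and (11) then give the bound.

- *Both endpoints lie on the graph, or one has abscissa $\bar a$.* Then $l(\bar a)\le\Phi_0(\bar a)$. Take a positive primitive $d$ of $a-\bar a$.
- *The endpoints are $P_1$ and $P_2$.* Take $d\equiv0$, and use the concavity of $\Phi_1$.
- *The endpoints are $P_i$ and $(s,\Phi_0(s))$, with $s\ne\bar a$.* Put $Y(t)=\int_0^t(a-s)$, and take
$$d(t)=Y(t)-\min_{\tau\le t}Y(\tau)\ \text{ if } s>\bar a,\qquad d(t)=Y(t)-\min_{\tau\ge t}Y(\tau)\ \text{ if } s<\bar a .$$
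This function is periodic, and $a-\dot d=s$ where $d>0$. Almost everywhere on $\{d=0\}$, we have $a\in[a_1,s]$ in the first case and $a\in[s,a_2]$ in the second. On the relevant interval, $\Phi_1\ge l$ by concavity. The integrand is therefore at least $l(a-\dot d)$, whose mean is $l(\bar a)$.

Both bounds in (4) are continuous on $[a_1,a_2]$, so they extend from patterns to $\mathcal K$. This proves Theorem 2.5. ∎

Since $q$ is arbitrary and $\hat\Phi\ge\Phi_0$, every $(v,W)\in\mathcal K$ satisfies

$$\{w\in F(x):\langle\nu,w-v\rangle\le0\}\subset W(\theta)\subset G(\theta,v).\tag{14}$$

In particular, $S(\kappa)\subset S(v)$ for every relaxed control $\kappa=(v,W)$.

### 4.3 Sufficiency of Condition (A)

Assume (A), and let $q=(p,-1,0)$ with $p\perp\nu$. The set $\{s\in(a_1,a_2):\Phi_1(s)>\Phi_0(s)\}$ is open. At all other points of $[a_1,a_2]$, we have $\hat\Phi\ge\Phi_1$. On each of its components, $\Phi_1$ is affine and $\hat\Phi$ is concave, so the inequality holds there too. By (4), the sets $W(\theta)$ and $G(\theta,v)$ have the same support function at $q$, for every $(v,W)\in\mathcal K$.

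For each of these two sets, consider the least value of $\zeta$ as a function of the tangential velocity, that is, of the component in $\nu^\perp\subset\mathbb R^n$. Both functions are proper, convex and lower semicontinuous. We have just shown that their conjugates agree, so they are equal.

Thus, for each $w\in G(\theta,v)$, there is $w'\in W(\theta)$ with the same tangential velocity and with $\zeta(w')\le\zeta(w)$. If $\langle\nu,w-v\rangle\ge0$, we can also arrange that $\langle\nu,w'-v\rangle\ge0$. Indeed, if the latter number is negative, replace $w'$ by the point of the segment $[w',w]$ at which it vanishes. This point lies in $W(\theta)$ by (14).

Let $\kappa=(v,W)$ be a relaxed control, and let $X\in S(v)$. On $\{d=0\}$, replace $w$ by a measurable selection $w'$ as above, and $\xi$ by $\langle\nu,w'-v\rangle$. This gives an element of $S(\kappa)$ with the same arc $x$ and no larger $z$.

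Together with $S(\kappa)\subset S(v)$, this shows that $\varphi(T,\kappa)=\varphi(T,v)$. Every optimal response to $\kappa$ is therefore an optimal response to $v$. If $(P_B)$ is feasible, the solution of $(P_R)$ given by Theorem 2.4 yields a solution of $(P_B)$. ∎

### 4.4 Necessity of Condition (A)

Suppose that (A) fails at $\theta_*=(x_*,\nu_*)$ and $q=(p,-1,0)$. Then there is an interval $[s_1,s_2]\subset(a_1,a_2)$ on which $\Phi_1>\Phi_0$ and $\Phi_1$ is not affine.

*(i) A pattern that has an effect.* Let $l$ be the supporting line of $\Phi_1$ parallel to its chord over $[s_1,s_2]$. It touches $\Phi_1$ at some $\bar a\in(s_1,s_2)$. By concavity, $l-\Phi_1$ has a positive lower bound outside $(s_1,s_2)$. By semicontinuity, $l-\Phi_0$ has a positive lower bound on $[s_1,s_2]$. We can therefore lower $l$ slightly and still use it in the definition of $\hat\Phi$. Hence $\hat\Phi(\bar a)<\Phi_1(\bar a)$.

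Take a pattern $\pi$ with normal speeds $a_1,a_2$, whose mean $\bar v$ satisfies $\langle\nu_*,\bar v\rangle=\bar a$. By Theorem 2.5, there is $w_*\in G(\theta_*,\bar v)$ with

$$\langle q,w_*\rangle>\sigma_{W^\pi(\theta_*)}(q),\qquad0<\langle\nu_*,w_*-\bar v\rangle<\mu(w_*).\tag{15}$$

The last inequality is obtained by a small perturbation, using H4. The middle one then follows from (14).

*(ii) An arc that becomes more expensive.* Choose $y_0$ so that $Q_1+y_0$ has outer normal $\nu_*$ at $x_*$. Put

$$X_0=Q_1+y_0,\qquad\bar y(t)=y_0+t\bar v,\qquad\kappa\equiv(\bar v,W^\pi).$$

Let $C(x)$ and $C_\kappa(x)$ be the least values of $z(\bar T)$ among trajectories with arc $x$ in $S(\bar v)$ and $S(\kappa)$, respectively. They equal $+\infty$ if there is no such trajectory. Both functionals are lower semicontinuous and have compact domains.

For small $\bar T$, some trajectory stays in the interior. Its arc $x^1$ satisfies $C(x^1)=C_\kappa(x^1)<\infty$.

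Next, let $w(x)$ be the projection of $w_*$ on $F(x)$, and solve

$$\dot X=w(x)-\langle\nu,w(x)-\bar v\rangle\nu,\qquad\nu=\nabla h(x-\bar y),\qquad X(0)=(x_*,0,0).$$

The solution stays on the boundary. By (15), it belongs to $S(\bar v)$ for small $\bar T$. Call its arc $x^2$.

Suppose that a trajectory in $S(\kappa)$, with associated function $w'$, has the same arc. The $\mathbb R^n$-component of $w'-w$ is then parallel to $\nu(t)$, so $\langle p,w'-w\rangle=O(\bar T)$. By (15) and continuity, $\langle q,w-w'\rangle$ has a positive lower bound that is independent of small $\bar T$. Since

$$\zeta(w')-\zeta(w)=\langle q,w-w'\rangle+\langle p,w'-w\rangle,$$

we get $C_\kappa(x^2)>C(x^2)$ for small $\bar T$. Fix such a $\bar T$, and a number $c$ strictly between these two values.

*(iii) The specification.* Put

$$\Psi_1=L\|x-x^1\|_\infty-C(x^1),\qquad\Psi_2=L\|x-x^2\|_\infty-c,\qquad\Psi=\min\{\Psi_1,\Psi_2\}.$$

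As $L\to\infty$, both $\min(C+\Psi_1)$ and $\min(C_\kappa+\Psi_1)$ tend to zero, whereas

$$\min(C+\Psi_2)\to C(x^2)-c<0,\qquad\min(C_\kappa+\Psi_2)\to C_\kappa(x^2)-c>0 .$$

Fix a large $L$. Every optimal response to $\bar v$ then has $\Psi_2<\Psi_1$, and every optimal response to $\kappa$ has $\Psi_1<\Psi_2$. Take

$$\Omega=\{T=\bar T\},\qquad J_H=\|y-\bar y\|_\infty+(\Psi_1-\Psi_2)_+ .$$

Every feasible point of $(P_B)$ has $J_H>0$. On the other hand, approximate $\kappa$ as in (3), and take optimal responses to the $v_k$. Their cluster points are optimal responses to $\kappa$, so $J_H\to0$. The infimum is not attained, and Theorem 2.6 is proved. ∎

### 4.5 Proof of Corollary 2.7

Write $e=\langle\nu,f_0(x)\rangle-s$. Since $V$ has at least two points, the unit vectors $\nu$ for which $a_1<a_2$ are dense.

In part 1, suppose first that $|f_0(x)-v|\le M$ for all $x$ and $v$. The maximizer of $\langle p,u\rangle-|u|^2$ on $rB$ is orthogonal to $\nu$. It satisfies the constraint defining $\Phi_1$ for every $s\in[a_1,a_2]$. Thus $\Phi_1$ is constant there, and (A) holds.

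Otherwise, choose $x$ and $\nu$ such that $a_1<a_2$ and $e>M$ near $s=a_1$. For $p=0$, we have $\Phi_1=-(e-M)^2>-e^2\ge\Phi_0$ there, so (A) fails.

In part 2, choose $x$ and $\nu$ such that $a_1<a_2$ and $e>0$ near $s=a_1$. For $p=0$,

$$-\Phi_1=\min\{\tau^2+u_0^2:\ 0\le\tau\le r,\ 0\le u_0\le1,\ \tau+Mu_0=e\}.$$

This is strictly convex in $e$. It is also smaller than $-\Phi_0$, which equals $e^2$ for $e\le r$ and $+\infty$ otherwise. Again (A) fails. ∎

## 5. TWO EXAMPLES

Both examples use the scalar system

$$
\begin{gathered}
Q_1=[0,3],\qquad U=[-5,5],\qquad V=[-3,3],\qquad m\equiv1,\qquad\ell=u^2,\\
f(x,u)=u-b(x),\qquad b(x)=\big(\min\{1,\,1+x,\,2-x\}\big)_+ .
\end{gathered}
$$

It satisfies H1–H4, as well as H1–H5 of Khalil and Lobo Pereira (2020). Take $y_0=0$, $X_0=\{0\}$ and $\Psi=0$. If the enclosure does not move, the crowd rests against its left end at no cost.

### 5.1 A Minimum Time Problem without Solution

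Let $\bar T=9$ and $J_H=T$. Require that

$$Q_1+y(t)\subset[-9,3]\quad\forall t,\qquad y(T)=0,\qquad\max_{t\le T}x(t)\ge1 .$$

This is the time-optimal problem of Khalil and Lobo Pereira (2020) with two changes: the initial position of the crowd is prescribed, and the crowd must reach the point $1$.

**Proposition 7.** *The set of feasible final times is $(T^*,9]$ for some $T^*\in[1/5,8]$. In particular, the problem is feasible and has no solution.*

*Proof.* Let $c(\tau)$ be the least effort $\int_0^\tau u^2$ among solutions of $\dot x=u-b(x)$ with $u\in U$, $x(0)=0$ and $x\ge0$. The function $c$ is nondecreasing. Waiting at $0$ with $u=1$ shows that $c(\tau)-\tau$ is nonincreasing. Hence $c$ is continuous.

For $\tau\le1/5$, such arcs stay in $[0,1]$, where $u^2\ge2u-1=1+2\dot x$. Thus $c(\tau)=\tau$. Using $u=2$ until $x=2$, and then resting, gives $c\le8$. Therefore

$$T^*:=\max\{\tau:c(\tau)=\tau\}\in[1/5,8].$$

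*Every feasible $T$ exceeds $T^*$.* Let $x$ be an optimal response that reaches $1$. Let $[\alpha,\beta]$ be the closure of a component of $\{x>0\}$ on which it does so. Since $y\le0$, the left end of the enclosure exerts no reaction there, and $\dot x\le u-b(x)$. By comparison, the effort on $[\alpha,\beta]$ is at least $c(\beta-\alpha)$.

There is, however, a feasible arc from $0$ to $0$ on this interval with effort less than $\beta-\alpha$. If $y\equiv0$ there, take $u=0$. Otherwise, take $x=-\varepsilon\psi$, where $\psi\ge0$ is smooth, nonzero, and compactly supported in $(\alpha,\beta)\cap\{y<0\}$. Its control is $u=\dot x+1+x$, and its effort is

$$\beta-\alpha-2\varepsilon\int\psi+O(\varepsilon^2).$$

Optimality now gives $c(\beta-\alpha)<\beta-\alpha$. Hence $T\ge\beta-\alpha>T^*$.

*Every $T\in(T^*,9]$ is feasible.* Choose $0<\varepsilon\le1/3$ with $(1-2\varepsilon)T>c(T)$. Let $y$ be a sawtooth with slopes $\pm3$, values in $[-\varepsilon,0]$, and $y(0)=y(T)=0$. A minimizer for $c(T)$, stopped if it reaches $2$, is feasible for the low level. Thus $\varphi\le c(T)$.

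Any trajectory that stays below $1$ has $b(x)\ge1-\varepsilon$ and never touches the right end. It satisfies

$$u^2\ge1+2\dot x-2\varepsilon\quad\text{a.e.}$$

Off the boundary, this follows from $u^2\ge2u-1$. On the boundary with $\dot x=3$, we have $u\ge3-\varepsilon$, so $u^2\ge7$. With $\dot x=-3$, the right side is negative.

Since $x(T)\ge0$, the effort of such a trajectory is at least $(1-2\varepsilon)T>\varphi$. Every optimal response therefore reaches $1$. ∎

### 5.2 The Order of the Velocities Matters

Let $\pi_1$ take the successive values $(-3,3,0)$, and let $\pi_2$ take the successive values $(-3,0,3)$, each for one third of the period. Fast repetitions of these patterns have the same weak limit, $0$, and the same Young measure, $\frac13(\delta_{-3}+\delta_0+\delta_3)$. By (11) and Proposition 5, dyadic rescalings of $\pi_i$ have the limit dynamics of $\kappa_i\equiv(0,W^{\pi_i})$.

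**Proposition 8.** *The least effort needed to keep $x\equiv0$ on $[0,T]$ is $2T/3$ under $\kappa_1$, and $T$ under $\kappa_2$.*

*Proof.* Freeze $\theta=(0,-1)$, and rescale time so that each phase has length one. For $\pi_1$, the successive controls $u=(1,1,0)$ are admissible. Their mean effort is $2/3$, and their mean velocity points into the boundary. For $\pi_2$, the control $u\equiv1$ is admissible. This gives the upper bounds.

For the lower bounds, use Proposition 6 with $q=(0,-1,0)$ and $d(0)=0$. Put $s=v+\dot d$. The integrand $\Lambda$ of $-\mathcal E$ is at least $(1+s)_+^2$ where $d>0$, and equals $v_+^2$ where $d=0$. Hence

$$\Lambda-1-2s\ge-\mathbf 1_{\{v=0,\ d=0\}} .\tag{16}$$

Since $\int_0^{3N}s=d(3N)\ge0$, the mean effort is at least $2/3$.

For $\pi_2$, we claim that the left side of (16) has nonnegative integral over each period. This is clear if $d$ does not vanish during the phase $v=0$. Otherwise, let $J$ run from the last zero of $d$ in that phase to the end of the period. Then $|J|\le2$ and $\int_Js\ge3$. Almost everywhere on $J$, either $d>0$ or $s=v=3$. In both cases,

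$$\Lambda-1-2s\ge\tfrac23s-\tfrac19 .$$

The interval $J$ therefore contributes at least $16/9$. By (16), the rest of the period contributes at least $-1$. This proves the claim, so the mean effort is at least $1$. ∎

## 6. CONCLUSION

With a truncated normal cone, the high level controls both the position of the moving set and the effective strength of its boundary. Under H1–H4, adding this second control gives exactly the closure of the model and restores existence. Condition (A) identifies the systems for which ordinary controls always suffice.

The set $\mathcal K$ is described here by periodic patterns and attained bounds, and we do not have a closed formula for it. Our proof also relies on a scalar depth, so sets with corners remain open. A further question is to derive necessary conditions for $(P_R)$, which should include an optimization over the boundary velocity set.
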